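# A Multiplicative Approximation of the Shapley Value for Undirected Reachability on st-Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley value measures how much an edge of a graph database contributes to an answer of a path query. Khalil and Kimelfeld showed that, unless NP ⊆ BPP, a regular path query admits a multiplicative approximation of this value only if its language is finite. Their algorithm for finite languages rests on a gap property: nonzero values are at least inverse polynomial.

We give a multiplicative FPRAS for a recursive path query in a setting where the gap property fails and exact computation is #P-hard. The query is undirected reachability, and the graph is *st-planar*: it has a planar drawing in which the two answer vertices share a face. The measured edge may lie anywhere, and exogenous edges are allowed. On the same graphs, we give an FPRAS for the probability that an edge is pivotal under arbitrary rational edge probabilities. This covers the Banzhaf value, the Birnbaum importance of reliability theory, and the probability that a bond is pivotal for a crossing in planar percolation. The restriction on the graph does not suffice by itself, since another fixed regular path query remains NP-hard to approximate on st-planar graphs.

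## 1 Introduction

Path queries ask whether two vertices of a graph are connected in a prescribed way. When an answer has many supporting paths, a list of them is of little use as an explanation, and one would rather know how much each edge matters. Livshits et al. [13] proposed the Shapley value [18] for this purpose in relational databases, and Khalil and Kimelfeld [12] brought it to regular path queries (RPQs). Exact computation is #P-hard for nearly every RPQ [12]. Bienvenu, Figueira and Lafourcade [3, 4] extended this hardness to large classes of recursive and ontology-mediated queries.

Sampling gives an additive approximation, but this says little about an edge whose value is below the additive error. For multiplicative approximation, Khalil and Kimelfeld proved a dichotomy. If the language is finite, then every nonzero value is at least inverse polynomial, and this *gap property* makes sampling sufficient. If the language is infinite, then it is NP-hard even to test whether the value is nonzero. The hard side thus contains reachability, the basic reason for having path queries. They asked whether a restriction on the graph, specifically acyclicity, improves the situation. Behind this lies a broader question: can the contribution of an edge to a recursive query be approximated when neither exact computation nor a gap is available?

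The same question arises in network reliability. The Shapley value of an edge is an average of its *pivotal probabilities*, the probabilities that the edge decides whether the terminals are connected. The pivotal probability is Birnbaum's classical measure of component importance [5]. Feng, Fu and Guo [8] recently gave an FPRAS for two-terminal reliability. Their result does not yield one for importance, because the pivotal probability is a difference of two reliabilities that can be exponentially close in relative terms. The corresponding optimization problem, known as network diversion, asks for a cheapest set of deletions that makes an edge pivotal. It is solvable in polynomial time on st-planar graphs [6] and on all undirected planar graphs (see [2]). These algorithms find a single cut, and do not sum over the scenarios in which the edge matters.

**Contribution.** We answer the broader question positively for undirected reachability on st-planar graphs. We give a multiplicative FPRAS for the Shapley value of an arbitrary edge (Theorem 5.1), and for its pivotal probability under arbitrary rational edge probabilities (Theorem 5.2). On this class, nonzero values can be exponentially small (Example 3.1) and exact computation is #P-hard (Proposition 4.1). To our knowledge, this is the first multiplicative FPRAS for the Shapley value of a path query on a class with both properties. We also show that the RPQ $(a\mid bb\mid cc)^*$ remains inapproximable on this class unless NP ⊆ BPP (Proposition 5.4).

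The difficulty is that pivotality is not monotone: it requires both a path of present edges and a cut of absent edges. Using the loop representation of planar percolation [1], we express it as the existence of two disjoint trails in a network of random switches. We then prove that the probabilities of such pairs satisfy exchange inequalities, up to polynomial factors. These inequalities supply a clock on the nodes. If we grow both trails, always extending the one whose clock is behind, then a polynomial-size table suffices to guide an estimator of polynomial relative variance.

Several ingredients have classical sources. Learning the weights of partial solutions and relating them by exchange arguments follows Jerrum, Sinclair and Vigoda [10]. Our first exchange inequality is an approximate form of the valuated matroid axiom [7]. The second uses the rerouting behind Pym's linkage theorem [17]. The clock is a probabilistic analogue of Suurballe's potentials for disjoint paths [19], and the estimator is the splitting method [11].

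**Paper organization.** Sections 2 and 3 define the problems, and Section 4 treats exact computation. Section 5 states the approximation results and reduces the positive ones to a theorem on switching networks, which is proved in Section 6. Section 7 lists the remaining questions.

## 2 Preliminaries

### 2.1 Graphs and Path Queries

A graph $G=(V,E)$ is a finite directed multigraph with edge labels from a finite alphabet $\Sigma$. An RPQ is given by a regular language. It holds for a pair $(s,t)$ if some directed walk from $s$ to $t$ spells a word of the language.

Our main query is *undirected reachability*, denoted $\mathsf{conn}$. It holds for $(s,t)$ if the two vertices are connected when directions are ignored. This is the two-way RPQ $(\Sigma\cup\Sigma^-)^*$. When discussing it, we regard $G$ as undirected.

We assume throughout that $s\ne t$. The triple $(G,s,t)$ is *st-planar* if the underlying undirected graph is planar after the addition of a new edge between $s$ and $t$. For example, every planar network with two terminals on its outer boundary is st-planar. So is a grid whose left and right sides have been contracted to $s$ and $t$.

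### 2.2 The Shapley Value

Let $A$ be a finite set of players, and let $v:2^A\to\mathbb R$ satisfy $v(\emptyset)=0$. The Shapley value of $a\in A$ is
$$
\sum_{B\subseteq A\setminus\{a\}}\frac{|B|!\,(|A|-|B|-1)!}{|A|!}\,\bigl(v(B\cup\{a\})-v(B)\bigr).
$$

## 3 The Shapley Value of Edges

As in [12], the edges are partitioned into *endogenous* edges $E_{\mathsf n}$, which are the players, and *exogenous* edges $E_{\mathsf x}$, which are always present. Write $q(B)\in\{0,1\}$ for the truth value of a query $q$ for $(s,t)$ on the edge set $B$. Then $\mathrm{Shapley}\langle q\rangle(G,s,t,e)$ is the Shapley value of $e\in E_{\mathsf n}$ in the game $v(B)=q(B\cup E_{\mathsf x})-q(E_{\mathsf x})$.

An edge $e$ is *pivotal* for $B\subseteq E\setminus\{e\}$ if $q(B\cup\{e\})=1$ and $q(B)=0$. We study two problems for $q=\mathsf{conn}$.

| Problem | Input | Goal |
|---|---|---|
| $\mathsf{ConnShapley}$ | st-planar $(G,s,t)$, endogenous edge $e$ | Compute $\mathrm{Shapley}\langle\mathsf{conn}\rangle(G,s,t,e)$ |
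| $\mathsf{ConnPivotal}$ | st-planar $(G,s,t)$, edge $e$, a rational $p_d\in[0,1]$ in binary for each edge $d\neq e$ | Compute the probability that $e$ is pivotal when each $d$ is present independently with probability $p_d$ |

Let $\mathrm{Piv}(p)$ be the pivotal probability of $e$ when the other endogenous edges have probability $p$ and the exogenous edges have probability 1. The Banzhaf value of $e$ is $\mathrm{Piv}(1/2)$. For every monotone $q$, the beta integral gives Owen's formula [15]:
$$
\mathrm{Shapley}\langle q\rangle(G,s,t,e)=\int_0^1\mathrm{Piv}(p)\,dp. \tag{1}
$$

**Example 3.1.** Join $s$ and $t$ by one path of $k+1$ edges that contains $e$, and by $k$ further paths of two edges each. All edges are endogenous. The instance is st-planar, and the Shapley value of $e$ is $\int_0^1p^k(1-p^2)^k\,dp$. This is positive and at most $2^{-k}$, so the gap property fails. ∎

## 4 Complexity of Exact Computation

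The restriction to st-planar graphs does not make exact computation tractable. This follows by a standard interpolation argument (cf. [4, 13]).

**Proposition 4.1.** *$\mathsf{ConnShapley}$ is #P-hard, even without exogenous edges.*

*Proof.* Let $R(p)$ be the probability that $s$ and $t$ are connected when each edge is present with probability $p$. Provan [16] showed that computing this reliability is #P-hard for undirected st-planar graphs. For $j=0,\dots,|E|$, attach a new source to $s$ by a path of $j+1$ new edges. The instance remains st-planar. By (1), each new edge has Shapley value $\int_0^1p^jR(p)\,dp$. These values determine the coefficients of $R$, since the Hilbert matrix is invertible. ∎

## 5 Complexity of Approximation

A *multiplicative FPRAS* takes an instance and $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$, it returns a number within a factor $1+\epsilon$ of the true value. Its running time is polynomial in the size of the instance, $1/\epsilon$ and $\log(1/\delta)$.

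### 5.1 Results

**Theorem 5.1 (Shapley value).** *$\mathsf{ConnShapley}$ has a multiplicative FPRAS.*

**Theorem 5.2 (Pivotal probability).** *$\mathsf{ConnPivotal}$ has a multiplicative FPRAS.*

There is also a consequence for the one-way query $\Sigma^*$. Call a graph *symmetric* if its edges are partitioned into *links*. A link is a pair of oppositely directed edges that are both endogenous or both exogenous.

**Corollary 5.3.** *For the RPQ $\Sigma^*$ on symmetric st-planar instances, the sum of the Shapley values of the two edges of an endogenous link has a multiplicative FPRAS.*

These results depend on the query as well as on the graph.

**Proposition 5.4 (Hardness).** *For $q=(a\mid bb\mid cc)^*$, it is NP-complete to decide whether $\mathrm{Shapley}\langle q\rangle(G,s,t,e)>0$ on st-planar instances. Hence there is no multiplicative FPRAS for this query on these instances unless NP ⊆ BPP.*

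### 5.2 Proof of Hardness

*Proof of Proposition 5.4.* A set for which $e$ is pivotal is a witness, so the problem is in NP. We reduce from the NP-complete problem of deciding whether a given edge of a digraph lies on a simple path from $s$ to $t$ [9, 12].

Place the vertices on a circle and draw the edges inside it in general position. Turn every crossing into a vertex. Subdivide so that at each crossing one of the two lines enters and leaves by $b$-edges, and the other by $c$-edges. Label all remaining edges by $a$, with an $a$-edge before and after each such pair. The result is st-planar, since $s$ and $t$ can be joined outside the circle.

A walk from $s$ that matches $q$ must go straight at every crossing. Hence the minimal edge sets that satisfy $q$ are the subdivisions of the simple paths from $s$ to $t$. Make all edges endogenous. An edge then has a positive value exactly when it belongs to such a minimal set. ∎

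### 5.3 Proof of Tractability

A *switching network* is a connected plane digraph without loops or parallel arcs, in which every node is of one of two kinds:

- a *wire* has one incoming and one outgoing arc;
- a *switch* has two incoming and two outgoing arcs, which alternate around it.

A *setting* chooses at every switch one of the two bijections from incoming to outgoing arcs, uniformly and independently. At a wire, the incoming arc is mapped to the outgoing one. A setting is thus a permutation of the arcs.

A *trail* is a directed walk that repeats no arc, possibly of length zero. Its *interior* is the set of nodes at positions other than the first and the last. A setting *realizes* a trail if it maps each arc of the trail, except the last, to the next one. The *weight* $w(P)$ of a trail is the probability that it is realized. Two passages through one switch are always consistent, so $w(P)=2^{-k}$, where $k$ is the number of switches in the interior of $P$.

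For two-element node sets $S$ and $T$, a *linkage* from $S$ to $T$ is a pair of node-disjoint trails whose first nodes form $S$ and whose last nodes form $T$. Its weight is the product of the two weights. Let $Z(S,T)$ be the total weight of these linkages. Section 6 proves the following.

**Theorem 5.5.** *There is a multiplicative FPRAS for $Z(S,T)$, given a switching network, a set $T$ of two wires, and a set $S$ of two nodes disjoint from $T$.*

**Lemma 5.6.** *Consider an instance of $\mathsf{ConnPivotal}$ in which all probabilities are $1/2$. In polynomial time, we can either conclude that the answer is zero or construct an instance of Theorem 5.5 for which $Z(S,T)$ equals the answer.*

*Proof.* Add an edge $e'$ between $s$ and $t$, and let $H$ be its connected component, drawn in the plane. If $e$ is a loop or lies outside $H$, the answer is zero. Delete all other loops.

Form the medial digraph of $H$. It has a node for every edge of $H$, and an arc for every corner between consecutive edges at a vertex, directed counterclockwise around that vertex. Every node is a switch. One of its bijections keeps both passages at their own vertices, and we identify it with the absence of the edge. The other sends the passages along the two sides of the edge, and we identify it with presence.

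Subdivide every arc by two wires. Let $S$ consist of the two wires immediately after $e$, and $T$ of the two wires immediately before $e'$.

For $B\subseteq E(H)$, the cycles of the corresponding permutation are the boundary curves of a thin neighborhood of $(V(H),B)$. By Euler's formula, their number is
$$
\ell(B)=2k(B)+|B|-|V(H)|,
$$
where $k(B)$ is the number of connected components. Hence, for $B\subseteq E(H)\setminus\{e,e'\}$, the number
$$
D(B)=\ell(B)-\ell(B+e)-\ell(B+e')+\ell(B+e+e')
$$
equals 2 if $e$ is pivotal for $B$, and 0 otherwise.

Fix $B$. Follow each of the four arcs that leave $e$ and $e'$ until it first reaches $e$ or $e'$. Let $j$ of these four trails go from $e$ to $e'$. Then $j$ also go from $e'$ to $e$.

- If $j=0$, no cycle contains both switches, so their effects on $\ell$ are additive and $D(B)=0$.
- If $j=1$, each of the two switches has one trail that returns to it. The switch either closes that trail into a separate cycle or does not. The effects are again additive, and $D(B)=0$.
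- If $j=2$, the four trails form one cycle or two, and changing either switch toggles this number. Thus $D(B)=\pm2$, and hence $D(B)=2$.

So $e$ is pivotal exactly when $j=2$. In this case, the two trails from $e$ to $e'$ have disjoint interiors. Indeed, changing a shared switch would exchange their final parts and leave the other two trails intact. This would change the sign of $D$, which is impossible.

Pivotality therefore implies that a linkage from $S$ to $T$ is realized. Conversely, a linkage cannot pass through $e$ or $e'$, since it would then revisit a wire of $S\cup T$. A realized linkage thus gives $j=2$. Finally, a setting realizes at most one linkage, so $Z(S,T)$ is the pivotal probability. ∎

*Proof of Theorem 5.2.* Delete the edges of probability 0 and contract those of probability 1. If this identifies $s$ with $t$, return zero. Replace each remaining $p_d$ by a dyadic rational with polynomially many bits, changing both $p_d$ and $1-p_d$ by a factor of at most $\exp(\epsilon/(4|E|))$. The probability of every edge set, and hence the answer, changes by a factor of at most $\exp(\epsilon/4)$.

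A two-terminal gadget with connection probability $r$ becomes one with probability $r/2$ or $(1+r)/2$ when an edge of probability $1/2$ is added in series or in parallel. Each dyadic probability can therefore be simulated by a series-parallel gadget of polynomial size, whose edges all have probability $1/2$. These operations preserve st-planarity. Apply Lemma 5.6, and then Theorem 5.5 with accuracy $\epsilon/4$. ∎

*Proof of Theorem 5.1.* Let $r=|E_{\mathsf n}|-1$. The function $\mathrm{Piv}(p)$ is a nonnegative combination of the functions $p^k(1-p)^{r-k}$. Each of these is unimodal, is at most $1/\binom rk$, and has integral $1/\bigl((r+1)\binom rk\bigr)$. Its total variation is thus at most $2(r+1)$ times its integral. It follows that the average of $\mathrm{Piv}(i/N)$ over $i=1,\dots,N$ approximates (1) with relative error at most $2(r+1)/N$.

Take $N=\lceil 8(r+1)/\epsilon\rceil$. Estimate each term by Theorem 5.2, with accuracy $\epsilon/4$ and failure probability $\delta/N$. ∎

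*Proof of Corollary 5.3.* Let the link join $u$ and $v$. Its edge from $u$ to $v$ is pivotal exactly when, without the link, $s$ reaches $u$, $v$ reaches $t$, and $s$ does not reach $t$.

This event has the same probability if every other link is replaced by one undirected edge, by a standard coupling (cf. [14]). A search from $s$ inspects at most one edge of each link, so the reached set $X$ has the same distribution in both models. Given $X$ with $v,t\notin X$, the event that $v$ reaches $t$ depends only on the uninspected edges outside $X$. The same argument applies to a search from $v$ among those edges.

The pivotal probabilities of the two directions therefore add up to that of the undirected edge. Apply (1) and Theorem 5.1. ∎

**Open problem: arbitrary terminals.** Lemma 5.6 needs the edge $e'$ to be drawn without crossings. We do not know whether the theorems extend to planar graphs in which $s$ and $t$ share no face.

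## 6 Linkages in Switching Networks

We now prove Theorem 5.5. Let $n$ be the number of nodes, and put
$$
\eta=\epsilon/12,\qquad \Delta=\ln(2\cdot10^6\,n^{11}/\eta),\qquad K=\exp(22\Delta).
$$
We write $X\lesssim Y$ if $X\le(n/\eta)^c\,Y$ for an absolute constant $c$. In particular, $K\lesssim1$. Every argument below combines only a bounded number of such inequalities.

### 6.1 Single Trails

Let $g(x,y)$ be the total weight of the trails from $x$ to $y$. Let $g_F(x,y)$ be the total weight of those that avoid a node set $F$. The network is strongly connected, so $g(x,y)\ge2^{-n}$. We use two elementary facts.

**Witnesses.** A realized trail of positive length is determined by the setting and by its first and last arcs. A setting therefore realizes at most five trails from $x$ to $y$, and $g\le5$. More generally, let $\mathcal W$ be a set of tuples of trails, where the trails of each tuple have pairwise disjoint interiors. By independence and the union bound, the trails from $x$ to $y$ that contain all members of some tuple as subtrails have total weight at most
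$$
5\sum_{(R_1,\dots,R_k)\in\mathcal W}w(R_1)\cdots w(R_k). \tag{2}
$$

**Splicing.** Suppose that $Q$ starts at the last node $z$ of $P$, and that no earlier position of $P$ lies on $Q$. Then $PQ$ is a trail, and $w(PQ)\ge w(P)w(Q)/2$. The pair $(P,Q)$ can be recovered from $PQ$ and $z$.

**Lemma 6.1.** *We have $g_F(x,y)\,g_F(y,z)\le50n\,g_F(x,z)$. Moreover, $g(y,x)\ge1$ whenever $(x,y)$ is an arc.*

*Proof.* Take trails $P$ from $x$ to $y$ and $Q$ from $y$ to $z$. Splice the prefix $P_0$ of $P$ that ends at its first node on $Q$ with the suffix $Q_0$ of $Q$ that starts at the last visit to that node. By (2), the pairs that yield a given $(P_0,Q_0)$ have total weight at most $25w(P_0)w(Q_0)\le50w(P_0Q_0)$. Each trail from $x$ to $z$ arises from at most $n$ pairs $(P_0,Q_0)$.

For the second claim, the arc $(x,y)$ lies on a cycle of every setting. The rest of that cycle is a realized trail from $y$ to $x$. ∎

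A trail pays only once for a switch that it passes twice. Its past can therefore make its continuation much more likely than $g$ suggests. To control this, call a trail *$C$-tame*, for $C\ge1$, if $g(z,z')\ge1/C$ whenever $z$ and $z'$ lie on a common closed subtrail. A linkage is $C$-tame if both of its trails are.

**Lemma 6.2.** *Let $P_0$ be a trail that ends at $u$, and let $C\le8K$. The $C$-tame trails that begin with $P_0$ and end at $y$ have total weight $\lesssim w(P_0)\,g(u,y)$. The symmetric statement holds for a fixed suffix.*

*Proof.* Given such a trail, let $R$ be its suffix from the last position whose node $z$ lies on $P_0$. The interiors of $R$ and $P_0$ are disjoint. Either $z=u$, or $z$ and $u$ lie on a closed subtrail. Hence $g(u,z)\ge1/C$, and Lemma 6.1 gives $g(z,y)\lesssim g(u,y)$. Apply (2) to the pairs $(P_0,R)$ and sum over $z$. For suffixes, reverse all arcs. ∎

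We next show that almost all of the weight is on tame trails. Within this section, planarity is used only in the following lemma.

**Lemma 6.3.** *No trail passes through three distinct switches, at interior positions, in the order $z_1,z_2,z_3,z_1,z_2,z_3$.*

*Proof.* Trim the two ends of the trail slightly and round off its passages through switches. This gives a simple curve. Since incoming and outgoing arcs alternate, the two passages at $z_i$ have the center of the switch on the same side, left or right. Join them by a short chord on that side.

Two of the three chords are on the same side, say the left. Let them belong to $z_i$ and $z_j$ with $i<j$. The first chord and the part of the curve between its ends form a Jordan curve $J$. After the second passage at $z_i$, the curve continues on the right of $J$ and never meets $J$ again. The second chord leaves $J$ on its left and does not cross $J$. It therefore cannot reach the second passage at $z_j$, a contradiction. ∎

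**Lemma 6.4.** *The trails from $x$ to $y$ that avoid $F$ and are not $K$-tame have total weight at most $\eta\,g_F(x,y)$. Consequently, the linkages from $S$ to $T$ that are not $K$-tame have total weight at most $2\eta\,Z(S,T)$, for all two-element sets $S$ and $T$.*

*Proof.* The second claim follows from the first by fixing one trail and taking $F$ to be its set of nodes.

For the first claim, assume $g_F(x,y)>0$. Define the *level* of a node $z$ as $\lambda(z)=-\ln g_F(x,z)$, and put $L=\lambda(y)$ and $\kappa=\ln(50n)$. All levels are at least $-\ln5$, and $\lambda(x)\le0$. By Lemma 6.1,
$$
g_F(z,z')\le\exp\bigl(\kappa+\lambda(z)-\lambda(z')\bigr) \tag{3}
$$
for all nodes of finite level. The *value* of a subtrail from $z$ to $z'$ is $g_F(z,z')$.

Let $P$ be a trail from $x$ to $y$ that avoids $F$ and is not $K$-tame. We find one, three or four subtrails of $P$ with pairwise disjoint interiors whose values multiply to at most $\exp(3\kappa-\Delta-L)$.

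*Case 1: some node of $P$ has level at least $L+\Delta$.* Take the prefix that ends there.

*Case 2: Case 1 fails, and $P$ visits $z$ and later $z'$ with $\lambda(z')\le\lambda(z)-5\Delta$.* Put $\ell_j=\lambda(z')+j\Delta$ for $j=1,\dots,4$. Then $\ell_1>\lambda(x)$ and $\ell_4\le\lambda(z)-\Delta<L$. Both the prefix up to $z$ and the suffix from $z'$ thus climb from below $\ell_1$ to above $\ell_4$.

For $j=1,2,3$, let $A_j$ be the subtrail of this prefix that ends at its first position of level at least $\ell_{j+1}$, and starts at the last earlier position of level at most $\ell_j$. Define $B_j$ in the suffix in the same way. The interior nodes of $A_j$ and $B_j$ have levels in $(\ell_j,\ell_{j+1})$. The interior positions of $A_1,A_2,A_3,B_1,B_2,B_3$ occur along $P$ in this order. By Lemma 6.3, there is a $j$ for which $A_j$ and $B_j$ have disjoint interiors.

Take these two subtrails, the prefix of $P$ up to its first position of level at least $\ell_j$, and the suffix of $P$ from its last position of level at most $\ell_{j+1}$. The interiors of the last two lie below $\ell_j$ and above $\ell_{j+1}$, respectively. By (3), the four values multiply to at most
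$$
\exp(-\ell_j)\cdot\exp(2\kappa-2\Delta)\cdot\exp(\kappa+\ell_{j+1}-L)=\exp(3\kappa-\Delta-L).
$$

*Case 3: neither of the above.* Some closed subtrail, say from $u$ to $u$, contains nodes $z,z'$ with $g_F(z,z')\le g(z,z')<1/K$. By Lemma 6.1, its part from $z$ to $u$ or its part from $u$ to $z'$ has value at most $\exp(\kappa/2-11\Delta)$. Since Case 2 fails, all levels on the closed subtrail lie strictly between $\lambda(u)-5\Delta$ and $\lambda(u)+5\Delta$.

Take this part, the prefix of $P$ up to its first position of level at least $\lambda(u)-5\Delta$, and the suffix from its last position of level at most $\lambda(u)+5\Delta$. The three interiors lie in disjoint ranges of levels. The values multiply to at most $\exp(3\kappa/2-\Delta-L)$.

There are at most $3n^8$ choices for the endpoints of the subtrails. By (2), the total weight in question is at most $15n^8\exp(3\kappa-\Delta-L)\le\eta\,g_F(x,y)$. ∎

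### 6.2 Exchange Inequalities

Fix disjoint two-element sets $S$ and $T$, and write $Z=Z(S,T)$. Define
$$
\begin{aligned}
f(x)&=\sum_{\sigma\in S}g(\sigma,x), & f(x,y)&=Z(S,\{x,y\}), & \varphi(x)&=\sum_{\tau\in T}f(x,\tau),\\
b(x)&=\sum_{\tau\in T}g(x,\tau), & b(x,y)&=Z(\{x,y\},T), & \psi(x)&=\sum_{\sigma\in S}b(x,\sigma),
\end{aligned}
$$
with $f(x,x)=b(x,x)=0$. Let $Y=\sum_{\sigma\in S} b(\sigma)=\sum_{\tau\in T} f(\tau)$ be the total weight of single trails from $S$ to $T$. Lemma 6.1 gives
$$
f(x)\,b(x)\lesssim Y\qquad\text{and}\qquad g(x,y)\,b(y)\lesssim b(x). \tag{4}
$$

**Lemma 6.5.** *For all nodes $x,y,z$,*
$$
b(x,y)\,b(z)\lesssim b(z,y)\,b(x)+b(x,z)\,b(y).
$$
*The same holds with $f$ in place of $b$.*

*Proof.* The left side sums over a linkage $(P,P')$ to $T$, with $P$ starting at $x$ and $P'$ at $y$, and a trail $Q$ from $z$ to $T$. By Lemma 6.4, restricting the sum to $K$-tame trails loses only a constant factor.

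The trail $Q$ ends on $P\cup P'$. Let $u$ be its first node on $P\cup P'$, and suppose that $u$ lies on $P$. Let $Q_0$ be the prefix of $Q$ up to that position, and let $P_0$ be the suffix of $P$ from its last visit to $u$. Then $(Q_0P_0,P')$ is a linkage from $\{z,y\}$ to $T$.

Fix $Q_0$, $P_0$ and $P'$. By Lemma 6.2 and (4), the triples that yield them have total weight
$$
\lesssim g(x,u)\,w(P_0)\cdot w(P')\cdot w(Q_0)\,b(u)\lesssim w(Q_0P_0)\,w(P')\,b(x).
$$
Summing over the new linkage and over $u$ gives the first term. The case where $u$ lies on $P'$ gives the second. For $f$, reverse all arcs. ∎

**Lemma 6.6.** *For every node $x$, we have $\varphi(x)\,\psi(x)\lesssim ZY$.*

*Proof.* Fix $\sigma\in S$ and $\tau\in T$. Consider a linkage $(P,P')$ from $S$ in which $P$ ends at $\tau$ and $P'$ ends at $x$. Consider also a linkage $(Q,Q')$ to $T$ in which $Q$ starts at $\sigma$ and $Q'$ starts at $x$. As before, we may assume that all four trails are $K$-tame.

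The *rank* of a node of $Q$ is the position of its last visit on $Q$. Place a pointer on each of $P$ and $P'$, at its first position on $Q\cup Q'$. One of these trails starts at $\sigma$, so at least one pointer is on $Q$. While both pointers are on $Q$, move the one of lower rank to the next position of its trail that lies on $Q\cup Q'$.

Such a position always exists. The trail $P'$ ends on $Q'$, and $P$ ends either on $Q'$ or at the node of highest rank. The process therefore stops with one pointer at a node $u$ of $Q$ and the other at a node $u'$ of $Q'$. Every position that a pointer has left is a node of $Q$ of lower rank than $u$.

Keep the prefixes of $P$ and $P'$ up to their pointers. Keep also the suffixes of $Q$ and $Q'$ from the last visits to $u$ and $u'$. Before their last positions, the two prefixes avoid both suffixes. Splicing at $u$ and $u'$ thus gives a linkage from $S$ to $T$.

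Fix the four kept parts, and sum over the discarded parts by Lemma 6.2. If $u$ is the pointer of $P$, then the discarded parts contribute a factor
$$
\lesssim g(\sigma,u)\,g(u,\tau)\,g(u',x)\,g(x,u').
$$
If $u$ is the pointer of $P'$, then they contribute a factor
$$
\lesssim g(\sigma,u)\,g(u,x)\,g(x,u')\,g(u',\tau).
$$
By Lemma 6.1 and $g\le5$, both factors are $\lesssim g(\sigma,\tau)\le Y$. Each linkage from $S$ to $T$ arises from $O(n^2)$ choices of kept parts, whose weights multiply to at most four times its own. Summing proves the lemma. ∎

For a threshold $\theta\in(0,1]$, define the *clock*
$$
\rho(x)=\frac{\psi(x)+\theta}{b(x)}\quad\text{for }x\notin T,\qquad\qquad\rho(\tau)=\infty\quad\text{for }\tau\in T.
$$
The next lemma bounds the future of a pair of nodes by the larger of their clocks, and the past by the smaller.

**Lemma 6.7.**

1. *If $x,y\notin T$, then $b(x,y)\lesssim b(x)\,b(y)\max\{\rho(x),\rho(y)\}/Y$.*
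2. *If $x\notin T$, then $f(x,y)\,b(x)\,b(y)\min\{\rho(x),\rho(y)\}\lesssim(Z+\theta)\,Y$ for every $y$.*

*Proof.* Summing Lemma 6.5 over $z\in S$ gives $b(x,y)\,Y\lesssim\psi(y)b(x)+\psi(x)b(y)$. This proves the first part.

For the second part, note that $\varphi(z)\le f(z)\,Y\le10Y$. Together with Lemma 6.6, this gives
$$
\varphi(z)\,b(z)\,\rho(z)\lesssim(Z+\theta)\,Y\qquad\text{for all }z\notin T. \tag{5}
$$
If $y\in T$, then $f(x,y)\le\varphi(x)$ and $b(y)\le10$, so (5) suffices. Otherwise, sum the version of Lemma 6.5 for $f$ over $z\in T$ to get
$$
f(x,y)\,Y\lesssim\varphi(x)f(y)+\varphi(y)f(x).
$$
Multiply by $b(x)b(y)\min\{\rho(x),\rho(y)\}$. By (4) and (5), each term on the right becomes $\lesssim(Z+\theta)Y^2$. ∎

### 6.3 Guided Estimation

Consider a rooted tree of depth $O(n)$ in which every vertex has at most four children. Some leaves are *accepting* and carry weights. Let $M(h)$ be the total weight of the accepting leaves at or below $h$, and let $M=M(\mathrm{root})$. A *guide* is a positive function $W$ on the non-root vertices such that
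$$
M(h)\lesssim W(h)\ \text{ for all non-root }h,\qquad\qquad\sum_hW(h)\lesssim M+\theta. \tag{6}
$$

**Lemma 6.8.** *Suppose that children, leaf weights and a rational guide can be computed in polynomial time. Suppose also that we know a rational $\hat M$ within a constant factor of $M+\theta$. Then, in time polynomial in $n/\eta$ and $\log(1/\delta)$, we can compute a nonnegative estimate of $M$ whose error is at most $\eta(M+\theta)$ with probability at least $1-\delta$. The estimate is zero if $M=0$.*

*Proof.* Put $\mu(\mathrm{root})=1$, and $\mu(h)=W(h)/\hat M$ elsewhere. Start with one particle at the root. For every particle at $h$ and every child $h'$ of $h$, create at $h'$ a number of particles obtained by rounding $\mu(h')/\mu(h)$ up or down, independently and without bias. The number $N(h)$ of particles at $h$ has expectation $\mu(h)$. By (6), the expected total number of particles is $\lesssim1$.

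Let $X_i$ be the sum of $N(h)M(h)/\mu(h)$ over the vertices of depth $i$ and the leaves of smaller depth. This is a martingale with $X_0=M$. Its last term $X$ involves only leaves, so it can be computed. The variance of each rounding is at most its mean. Therefore,
$$
\mathrm{Var}(X)\le\sum_{h\neq\mathrm{root}}\frac{M(h)^2}{\mu(h)}\lesssim\hat M\sum_hM(h)\lesssim(M+\theta)^2,
$$
where the last step uses the bound on the depth.

By Chebyshev's inequality, an average of polynomially many copies of $X$ has the required error with probability at least $7/8$. Abort the computation of this average, and return zero, if its time exceeds eight times our bound on the expected time. It still succeeds with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ repetitions. ∎

We construct two guides. Neither uses estimates that are accurate below the threshold $\theta$, which will let us lower the threshold step by step.

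**The tree for $g(x,y)$.** Suppose that we know all numbers $g(z,z')+\theta$ within a constant factor, and denote the estimates by $\hat g(z,z')$. The vertices of the tree are the trails that start at $x$, and the children of a trail are its extensions by one arc. A trail $P$ that ends at $y$ has an additional child, which is an accepting copy of $P$ with weight $w(P)$. Thus $M=g(x,y)$.

**Lemma 6.9.** *The function $W(P)=w(P)\sum_{z\in P}\hat g(z,y)$ is a guide.*

*Proof.* For an accepted extension of $P$, take its suffix from the last position whose node lies on $P$. By (2), $M(P)\le5w(P)\sum_{z\in P}g(z,y)$. Also by (2), the trails that start at $x$ and visit $z$ have total weight at most $5n\,g(x,z)$. Hence, by Lemma 6.1,
$$
\sum_PW(P)\lesssim\sum_zg(x,z)\bigl(g(z,y)+\theta\bigr)\lesssim g(x,y)+\theta.\qquad∎
$$

**The tree for $Z(S,T)$.** From now on, $T$ consists of two wires. Suppose that we have estimates $\hat g$ with $g/2\le\hat g\le4g$. Suppose also that we know $Z(S',T)+\theta$ within a constant factor for every two-element set $S'$ disjoint from $T$. These numbers give constant-factor estimates $\hat b$, $\hat Y$ and $\hat\rho$ of $b$, $Y$ and $\rho$, where $\hat\rho=\infty$ on $T$.

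Call a trail *admissible* if $\hat g(z,z')\ge1/(2K)$ whenever $z$ and $z'$ lie on a common closed subtrail. This condition can be tested in polynomial time and is inherited by subtrails. Every $K$-tame trail is admissible, and every admissible trail is $8K$-tame.

A *history* is a pair of node-disjoint admissible trails of positive length that start at the two nodes of $S$. Their last nodes are its *tips*, and its weight $w(h)$ is the product of their weights. The tree is defined as follows.

- The children of the root are the histories with one arc in each trail.
- A history $h$ with both tips in $T$ is an accepting leaf of weight $w(h)$.
- In any other history, select the tip with the smaller $\hat\rho$, breaking ties by a fixed order. The children are the histories obtained by adding one arc at that tip.

A tip in $T$ is never selected. Since $T$ consists of wires, the trails of a linkage from $S$ to $T$ meet $T$ only at their last positions. Every linkage of two admissible trails therefore appears as exactly one accepting leaf. By Lemma 6.4,
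$$
(1-2\eta)Z\le M\le Z. \tag{7}
$$

We say that a history has *left* a node if that node is the tail of one of its arcs. No such node belongs to $T$. Let $\hat\rho^*(h)$ be the maximum of $\hat\rho$ over the nodes that $h$ has left.

**Lemma 6.10.** *For a history $h$ in the tree with tips $u$ and $u'$, let*
$$
W(h)=w(h)\,\hat b(u)\,\hat b(u')\,\hat\rho^*(h)/\hat Y.
$$
*Then $W$ is a guide.*

*Proof.* We begin with the first condition of (6). Let $h=(P,P')$, and consider an accepted linkage that extends $h$. On the extension of $P$, take the last position whose node $x$ has been left by $P$. Let $R$ be the suffix from that position. The interiors of $R$ and $P$ are disjoint.

Either this position immediately precedes the tip $u$, or $x$ and $u$ lie on a closed subtrail of the extension. In both cases $g(u,x)\ge1/(8K)$, by Lemma 6.1 or by tameness. Hence $b(x)\lesssim b(u)$ by (4). Define $y$ and $R'$ from $P'$ in the same way, so that $b(y)\lesssim b(u')$.

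The pair $(R,R')$ is a linkage from $\{x,y\}$ to $T$. By (2), applied to each trail, the extensions that yield a given pair have total weight at most $25\,w(h)\,w(R)\,w(R')$. Thus $M(h)\lesssim w(h)\sum b(x,y)$, where the sum ranges over the pairs $(x,y)$ that occur. Since $h$ has left both $x$ and $y$, Lemma 6.7(1) gives $M(h)\lesssim W(h)$.

We turn to the second condition. Given $h$, choose a node $x$ that attains $\hat\rho^*(h)$. We claim that $h$ extends a linkage $h_0$ from $S$ to a pair $\{x,y\}$ that satisfies
$$
f(x,y)\,b(x)\,b(y)\,\rho(x)\lesssim(Z+\theta)\,Y. \tag{8}
$$

- If $x\in S$, let $y$ be the other node of $S$, and let $h_0$ consist of two trails of length zero. Then $f(x,y)\le50$, $b(x)\rho(x)=Z+\theta$ and $b(y)\le Y$, so (8) holds.
- Otherwise, $x$ was the selected tip of some ancestor $h_0$ of $h$. The other tip $y$ of $h_0$ satisfies $\hat\rho(x)\le\hat\rho(y)$. Hence $\rho(x)$ is within a constant factor of $\min\{\rho(x),\rho(y)\}$, and (8) follows from Lemma 6.7(2).

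Fix $x$, $y$ and $h_0$. By Lemma 6.2, the histories that extend $h_0$ from $x$ to a tip $u$ and from $y$ to a tip $u'$ have total weight $\lesssim w(h_0)\,g(x,u)\,g(y,u')$. Sum over $h_0$, $u$ and $u'$, and use (4). The histories assigned to the pair $(x,y)$ contribute to $\sum_hW(h)$ an amount
$$
\lesssim f(x,y)\,\frac{\rho(x)}{Y}\sum_{u,u'}g(x,u)\,b(u)\,g(y,u')\,b(u')\;\lesssim\;\frac{f(x,y)\,b(x)\,b(y)\,\rho(x)}{Y}\;\lesssim\;Z+\theta.
$$
There are at most $n^2$ pairs, and $Z+\theta\le2(M+\theta)$ by (7). ∎

### 6.4 The Algorithm

*Proof of Theorem 5.5.* The algorithm has two phases. Each goes through the thresholds $\theta=1,\frac12,\dots,2^{-n}$.

In the first phase, the round with threshold $\theta$ estimates every $g(x,y)+\theta$ within a factor of 2. The estimates of the previous round are within a factor of 4 of these numbers. In the first round, the number 1 is a constant-factor estimate, since $g\le5$. Lemmas 6.8 and 6.9 therefore apply, and they give $g(x,y)$ with error at most $\eta(g(x,y)+\theta)$. We add $\theta$ and round up to a multiple of $\theta/2$. The result is within a factor of 2 of $g(x,y)+\theta$, and it has $O(n)$ bits. Since $g\ge2^{-n}$, the phase ends with $g/2\le\hat g\le4g$.

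The second phase treats the numbers $Z(S',T)+\theta$ in the same way, for all two-element sets $S'$ disjoint from $T$. It can start from the estimate 1, since $Z(S',T)\le50$. In each round we apply Lemmas 6.8 and 6.10 with $S'$ in the role of $S$. By (7), the resulting estimate of $Z(S',T)$ has error at most $3\eta\,(Z(S',T)+\theta)$. As $3\eta\le1/4$, adding $\theta$ and rounding again gives a factor of 2. In particular, errors do not accumulate from round to round.

We return the estimate of $Z=Z(S,T)$ from the last round, before adding $\theta$ and rounding. If $Z=0$, this estimate is zero. Otherwise $Z\ge2^{-n}=\theta$, so the error is at most $6\eta Z=\epsilon Z/2$.

The algorithm makes $O(n^3)$ calls to Lemma 6.8. Dividing the failure probability $\delta$ equally among them completes the proof. ∎

## 7 Concluding Remarks

For undirected reachability on st-planar graphs, the Shapley value and the pivotal probability of every edge can be approximated to any relative accuracy in randomized polynomial time. Recursion in a path query thus does not always rule out multiplicative approximation, even where exact computation is hard and the gap property fails. The polynomial that our analysis gives has a very large degree, and we make no claim of practicality.

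Several questions remain. The first is the case of planar graphs with arbitrary terminals. The second is directed reachability on planar graphs: even on symmetric st-planar graphs, Corollary 5.3 gives the value of a link but not of its two directions separately. Our method also does not cover the Shapley value of vertices, or the question of [12] about acyclic graphs. Finally, Theorem 5.1 and Proposition 5.4 show that two-way RPQs with infinite languages fall on both sides of the approximability boundary on st-planar graphs, unless NP ⊆ BPP. It would be interesting to locate that boundary.
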